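\documentclass[12pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage[top=1.25in,bottom=1.25in,left=1.05in,right=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\E{\textnormal{E}}
\def\pr{\textnormal{pr}}
\def\RE{\mathbb{R}}
\def\ZZ{\mathbb{Z}}
\def\dd{\mathrm{d}}
\def\Ent{\textnormal{Ent}}
\def\KL{\textnormal{KL}}
\def\BL{\textnormal{BL}}
\def\SL{\mathscr{L}}
\def\CF{\mathcal{F}}
\def\CG{\mathcal{G}}
\def\CA{\mathcal{A}}
\def\CB{\mathcal{B}}
\def\ue{\overline{e}}
\def\oe{\underline{e}}

\begin{document}

\title{Filter Stability without Weak Interaction\\ for Planar Shot Noise Cox Processes}
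\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The filtering problem is studied for discrete-time shot noise Cox processes that are stationary in space and time. The class contains the gamma shot noise process with measure-valued autoregressive intensity. The range of the clusters is assumed to have a moment of order greater than one, and the intensity an exponential moment. No smallness condition is placed on the persistence, the signal-to-noise ratio or the overlap of the clusters. In one and two spatial dimensions, and for data generated by the model, the conditional law of the current intensity is shown to forget both the remote past and the remote spatial surroundings, at every parameter value. In higher dimensions the same holds for all but countably many values of the exposure. The proof combines an information inequality of surface order with an Imry--Ma argument on the latest time slice. As a consequence, a planar gamma shot noise filter computed on a truncated domain, from a wrong initial condition of bounded mean density, with a fine grid and slightly wrong parameters, is close to the optimal filter on average over space and time. The bound does not deteriorate as the window and the horizon grow.
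\end{abstract}

\section{Introduction}
\label{sec:introduction}

Shot noise Cox processes describe clustered point patterns through a latent population of sources, each spreading its mass by a kernel \citep{Wolpert1998,Brix1999,Moller2003}. \citet{Bassetti2023} made the gamma version dynamic. In their SN-M-ARG process, the sources follow a measure-valued autoregressive gamma (M-ARG) process, which extends the scalar model of \citet{Gourieroux2006}, and the model is used to map and forecast wildfires over a continent. Maps of the current intensity and forecasts are both obtained from the \textit{filter}, that is, the conditional law of the current latent state given the events recorded so far.

The filter that can be computed is never the exact one. It starts from a guessed initial measure, ignores the sources outside a window, places the others on a grid, and uses imperfect parameter values. One needs to know that these errors do not spread. The sources are independent a priori, but the data couple them: a point attributed to one source is no longer available to its neighbours, which changes the evidence for the next ones, and so on. In a large region with many overlapping clusters, such chains could carry a wrong assumption arbitrarily far in space and time.

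This can happen in infinite-dimensional models. \citet{Rebeschini2015b} exhibited a uniformly ergodic spatial signal whose filter stops forgetting its initial state when the observation noise is low. They traced this conditional phase transition to a symmetry, and conjectured that it does not occur when the signal is observed directly through noise. Their entropy argument for translation-invariant models succeeds in continuous time, but in discrete time it stops short of the filter itself. The dimension-free error bounds for local filters in \citet{Rebeschini2015a} require weak interactions. To our knowledge, no stability result that is uniform in the size of the region has been available for shot noise Cox processes with strongly overlapping clusters.

We make three contributions, all for models that are stationary in space and time and satisfy the moment conditions $(H_1)$--$(H_2)$ below. First, we prove that in spatial dimension $d\leq 2$ the filter has no conditional phase transition, whatever the parameter values (Theorem~\ref{thm:main}). Suppose that an oracle reveals every source outside a space-time box, together with the events it produced. As the box grows, the resulting conditional law of the current intensity merges with the one computed from the events in the box alone. For the stationary SN-M-ARG with Gaussian kernel, this gives stability of the filter of the latent measure, uniformly over large observation windows. As a static special case, the posterior intensity of a planar Poisson-gamma, Thomas or Mat\'ern cluster process is insensitive to what is revealed far away.

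Second, in any dimension, we obtain the same conclusion for all but countably many values of the exposure, that is, the constant multiplying the intensity. On average over the exposure, the advantage of the oracle in estimating the intensity is $O(r^{-1/2})$ for a box of size $r$.

Third, we show that whenever this conclusion holds, the filter is robust to misspecification (Theorem~\ref{thm:robust}). If a working model is close to the true one in mean intensity error per unit of space and time, and its intensity is not too often near zero, then its filter is close to the optimal one on average over a large space-time window. The bound is uniform in the area and the horizon. This applies to the gridded SN-M-ARG used in practice (Corollary~\ref{cor:grid}).

The role of the plane comes from a comparison of two scales. The oracle can supply information of order $r^{d-1}$ per time step. A change of order $r^{-d/2}$ in the exposure of the latest slice, in a box of size $r$, cannot be reliably detected. Yet if the oracle had a lasting advantage, that change would be worth information of order $r^{d/2}$. The two facts are incompatible when $d\leq2$. This is the mechanism found by \citet{Imry1975} and made rigorous by \citet{Aizenman1990} for spin systems in a random field. Applying it to one slice allows us to treat a planar model evolving in time, although its space-time dimension is three.

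Section~\ref{sec:model} introduces the models and the notion of stability. Section~\ref{sec:stability} states the information bounds and the main theorem. Section~\ref{sec:inference} deals with Bayesian inference under a working model, and Section~\ref{sec:illustration} specialises the result to the SN-M-ARG. Section~\ref{sec:discussion} lists what remains open. All proofs are in the Appendix.

\section{Dependent Shot Noise Random Fields}
\label{sec:model}

This Section represents a dynamic shot noise Cox process through independent sources, and defines the two filters to be compared.

\subsection{A Source Representation}

Call a jointly measurable function $f:\RE^d\times\ZZ\to\RE_+$ with $f(x,j)=0$ for $j<0$ a \textit{profile}. Let $\nu$ be a $\sigma$-finite measure on a standard Borel space of profiles. Integrals over $\ZZ$ are taken with respect to counting measure.

\begin{definition}[Stationary shot noise Cox process]
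\label{def:model}
The \textit{sources} $\eta=\{(\theta_i,b_i,f_i)\}$ form a Poisson process with mean measure $\dd\theta\,\dd b\,\nu(\dd f)$. Source $i$ has \textit{site} $(\theta_i,b_i)\in\RE^d\times\ZZ$, consisting of a location and a birth time, and intensity $g_{i,t}(y)=f_i(y-\theta_i,t-b_i)$. Given $\eta$, independently for each $i$ and $t$, source $i$ emits at time $t$ a Poisson process with intensity $\kappa g_{i,t}$, where $\kappa>0$ is the \textit{exposure}. One observes the unlabelled superposition
\[
N_t\mid\eta\sim \textnormal{PP}\big(\kappa\lambda_t(y)\,\dd y\big),\qquad \lambda_t(y)=\sum_i g_{i,t}(y),\qquad t\in\ZZ .
\]
\end{definition}

For $D\subset\RE^d\times\ZZ$, we write $\eta^D$, $\lambda^D$ and $N^D$ for the sources with site in $D$, their intensity and their superposed points. In contrast, $N|_D$ denotes the observed points that fall in $D$. Let $\mu(\dd z)=\{\int f(z)\,\nu(\dd f)\}\,\dd z$, which has total mass $\bar\lambda=\E(\lambda_0(0))$, and put $|z|=\max(\|x\|_\infty,|j|)$ for $z=(x,j)$. We assume throughout:
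\begin{enumerate}
\item[$(H_1)$] $\int(1+|z|^{1+\epsilon_0})\,\mu(\dd z)<+\infty$ for some $\epsilon_0>0$.
\item[$(H_2)$] $\E\big(\exp\{a_0\lambda_0(0)\}\big)<+\infty$ for some $a_0>0$.
\end{enumerate}

\begin{example}[SN-M-ARG]
\label{ex:marg}
Take the base measure $H(\dd\theta)=\alpha\,\dd\theta$ on $\RE^d$, constant parameters $\beta,c>0$ with $\rho=\beta c<1$, and a bounded probability density $K$ with a finite moment of order greater than one. By the autoregressive representation of \citet{Bassetti2023}, new atoms appear in each period with intensity $\alpha w_0^{-1}e^{-w_0/c}\,\dd w_0\,\dd\theta$, and their masses evolve independently according to
\[
v_{j+1}\mid w_j\sim\mathcal{P}oi(\beta w_j),\qquad w_{j+1}\mid v_{j+1}\sim\mathcal{G}a(v_{j+1},c^{-1}),
\]
where $\mathcal{G}a(0,c^{-1})$ is the point mass at zero. With profiles $f(x,j)=w_jK(x)$, one has $\lambda_t=K*W_t$, where $W_t=\sum_{b_i\leq t}w_{i,t-b_i}\delta_{\theta_i}$ is the stationary M-ARG. The measure $\mu$ has density $\alpha c\rho^jK(x)$, so $(H_1)$ holds. Each $W_t$ is a gamma random measure with base $H$ and scale $c/(1-\rho)$, so $(H_2)$ holds for $a_0<(1-\rho)/(c\|K\|_\infty)$.
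\end{example}

\begin{example}[Purely spatial processes]
\label{ex:static}
Let $f(x,0)=wK(x)$ and $f(x,j)=0$ for $j\neq0$, with $K$ as above and $\int(e^{aw}-1)\,\nu(\dd w)<+\infty$ for some $a>0$. Different times are then independent, and the filter is the posterior of a spatial shot noise Cox process. This includes the stationary Poisson-gamma random field and the Thomas and Mat\'ern cluster processes.
\end{example}

General profiles also allow clusters that move, spread or change shape with age.

\subsection{Local and Oracle Filters}

For an integer $r\geq1$ let $D_r=(-r,r]^d\times\{-r+1,\dots,0\}$, and consider three kinds of information about $\lambda_0$:
\begin{itemize}
\item[(i)] the \textit{local} information $\CF_r=\sigma(N|_{D_r})$;
\item[(ii)] the \textit{full} information $\CF=\sigma(N_t:t\leq0)$;
\item[(iii)] the \textit{oracle} information $\CG_r$, generated by all sources with site outside $D_r$, each with the points it emits, and by the superposed points $(N^{D_r}_t)_{t\leq0}$ of the remaining sources.
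\end{itemize}
Then $\CF_r\uparrow\CF$, while $\CG_r$ decreases to a $\sigma$-field $\CG\supset\CF$. Both $\CF$ and $\CG$ are invariant under spatial translations. We regard $\lambda_0$ as a random element of $L^1_{\rm loc}(\RE^d)$.

\begin{definition}
\label{def:local}
The filter is \textit{locally determined} at $\kappa$ if, for every integrable function $F$ of $\lambda_0$,
\begin{equation}
\label{eq:local}
\E\big|\E(F\mid\CG_r)-\E(F\mid\CF_r)\big|\longrightarrow0\qquad(r\to+\infty).
\end{equation}
\end{definition}

By martingale convergence, eq.~\eqref{eq:local} is equivalent to $\E(F\mid\CG)=\E(F\mid\CF)$. The information revealed by the oracle alone has a trivial tail. The difficulty is that the intersection over $r$ need not commute with adding the observations, which is the well-known gap in the argument of \citet{Kunita1971}; see \citet{Baxendale2004}.

\subsection{Comparison with Alternative Approaches}

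Ergodicity of the signal passes to the filter when the observations are nondegenerate \citep{vanHandel2009a}. \citet{Tong2014} extended this to infinite-dimensional signals, and \citet{Mehta2026} gives a recent approach through duality. Nondegeneracy requires equivalent observation laws under different states. This fails for a point pattern on the whole plane, and results for a fixed window give no control as the window grows. The exact filters of \citet{Papaspiliopoulos2016} concern gamma measures observed without a kernel, in which case disjoint regions remain independent given the data.

Several ingredients of our proofs have earlier forms. The use of entropy per site for filter stability is due to \citet{Rebeschini2015b}, and the passage from predicted observations to the hidden state follows the idea of observability in \citet{vanHandel2009b}. Decorrelating a posterior by a small amount of extra data is standard in inference on graphs \citep{Montanari2008,ElAlaoui2021}. It gives statements for perturbed or generic parameters, as in part (ii) of Theorem~\ref{thm:main}. The results of \citet{Aizenman1990}, and their quantitative versions in \citet{Dario2024}, concern spatial averages under independent random fields. Here the disorder is generated by the hidden state, and this is what allows us to control the conditional law at a fixed location. Finally, Theorem~\ref{thm:robust} uses the superadditivity of relative entropy with respect to a product measure, as in the variational theory of Gibbs measures \citep{Georgii2011}.

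\section{Information Bounds and Filter Stability}
\label{sec:stability}

This Section first compares the two filters through one number, the loss in estimating $\lambda_0(0)$, and then shows that this number controls the whole conditional law.

\subsection{Estimation Losses}

Let $\Phi(a)=a\log a$ and $\ell(a,b)=a\log(a/b)-a+b$. For a square-integrable $X\geq0$ and a $\sigma$-field $\CA$, define the number
\[
\Ent(X\mid\CA)=\E\big\{\ell(X,\E(X\mid\CA))\big\}=\E\{\Phi(X)\}-\E\{\Phi(\E(X\mid\CA))\},
\]
and write $\Ent(X)$ when $\CA$ is trivial. For every $\CA$-measurable estimator $\psi\geq0$,
\begin{equation}
\label{eq:bregman}
\E\{\ell(X,\psi)\}=\Ent(X\mid\CA)+\E\big\{\ell(\E(X\mid\CA),\psi)\big\}.
\end{equation}
Thus $\Ent(X\mid\CA)$ is the least attainable loss, and it decreases as $\CA$ grows.

Now let the exposure be $\kappa$ before time $0$ and $s$ at time $0$. In this model, put
\[
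\ue_r(\kappa,s)=\Ent(\lambda_0(0)\mid\CF_r),\qquad \oe_r(\kappa,s)=\Ent(\lambda_0(0)\mid\CG_r),
\]
and omit the second argument when $s=\kappa$. One has $\oe_r\leq\ue_r$. Both are nonincreasing in each exposure, because a lower exposure is obtained by thinning. As $r\to+\infty$,
\[
\ue_r(\kappa)\downarrow\ue(\kappa)=\Ent(\lambda_0(0)\mid\CF),\qquad \oe_r(\kappa)\uparrow\oe(\kappa)=\Ent(\lambda_0(0)\mid\CG).
\]

\begin{proposition}[Surface bound]
\label{prop:surface}
There is a constant $C$, depending only on $d$ and $\nu$, such that for every $r\geq1$ and $\kappa>0$,
\begin{equation}
\label{eq:surface}
\int_0^\kappa\big\{\ue_r(\kappa,s)-\oe_r(\kappa,s)\big\}\,\dd s\leq\frac{C\kappa}{r}.
\end{equation}
Consequently, for $0<\delta<\kappa$,
\begin{equation}
\label{eq:sprinkle}
\ue_r(\kappa)\leq\oe_r(\kappa,\kappa-\delta)+\frac{C\kappa}{r\delta}.
\end{equation}
\end{proposition}

The bound \eqref{eq:surface} concerns partly observed slices, whereas the filter corresponds to the single endpoint $s=\kappa$. This is the obstacle in discrete time. To make the last term in eq.~\eqref{eq:sprinkle} small, one must give up an exposure $\delta$ that is a large multiple of $1/r$. In the plane, the oracle loses nothing by doing so.

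\begin{proposition}[Planar bound]
\label{prop:planar}
If $d\leq2$, then for every $\kappa>0$ and $M>0$,
\[
\limsup_{r\to+\infty}\ \oe_r(\kappa,\kappa-M/r)\leq\oe(\kappa).
\]
\end{proposition}

The next result uses the Poisson structure of the observations: inserting a point at $y$ multiplies the posterior by $\lambda_0(y)$, so posterior means determine all posterior moments.

\begin{proposition}[From means to laws]
\label{prop:laws}
If $\ue(\kappa)=\oe(\kappa)$, then the filter is locally determined at $\kappa$.
\end{proposition}

\subsection{Stability of the Filter}

\begin{theorem}
\label{thm:main}
Consider a stationary shot noise Cox process satisfying $(H_1)$--$(H_2)$.
\begin{enumerate}
\item[(i)] If $d\leq2$, the filter is locally determined at every $\kappa>0$.
\item[(ii)] For any $d$, the filter is locally determined at all but countably many $\kappa>0$.
\item[(iii)] For any $d$, there is $C'$, depending only on $d$ and $\nu$, such that for all $\bar\kappa>0$ and $r\geq1$,
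\[
\frac1{\bar\kappa}\int_0^{\bar\kappa}\big\{\ue_r(\kappa)-\oe_r(\kappa)\big\}\,\dd\kappa\leq C'r^{-1/2}.
\]
\end{enumerate}
\end{theorem}

For the SN-M-ARG, one obtains stability in the usual sense for the latent measure itself. Write $N_{1:t}|_B$ for the points observed in $B\subset\RE^d$ at times $1,\dots,t$.

\begin{corollary}
\label{cor:marg}
In Example~\ref{ex:marg}, let $d\leq2$, and suppose that the Fourier transform of $K$ is nonzero almost everywhere, as it is for Gaussian and for compactly supported kernels. For all $\alpha,\beta,c,\kappa>0$ with $\beta c<1$, and every bounded measurable $F$,
\[
\lim_{r\to+\infty}\ \sup_{t\geq r}\ \sup_{B\supset(-r,r]^d}\E\Big|\E\big(F(W_t)\mid W_0,N_{1:t}|_B\big)-\E\big(F(W_t)\mid N_{1:t}|_B\big)\Big|=0 .
\]
The windows $B$ may be unbounded, and $B=\RE^d$ is allowed.
\end{corollary}

By the Markov property of the M-ARG, the same holds for forecasts at any fixed horizon.

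\section{Bayesian Inference under a Working Model}
\label{sec:inference}

Theorem~\ref{thm:main} compares filters that are all correctly specified. In this Section, the data still come from Definition~\ref{def:model}, but Bayes' formula is applied under a different model, in the window $B=(0,R]^d$ and at times $1,\dots,T$.

\subsection{Model Specification}

We measure the error of a model by matching its sources with the true ones.

\begin{definition}[Working model]
\label{def:working}
Let $\{(\theta_i,b_i,g_i,g_i')\}$ be a Poisson process, where $g_i$ and $g_i'$ are nonnegative functions on $\RE^d\times\ZZ$ that vanish before time $b_i$. Suppose that the triples $(\theta_i,b_i,g_i)$ with $g_i\neq0$ are distributed as the sites and nonzero intensities of the true sources. Let $U_t(y)\geq0$ be an independent, jointly measurable random field. The \textit{working model} is the Cox process with intensity $\kappa\lambda'_t$, where $\lambda'_t=\sum_ig'_{i,t}+U_t$. Its \textit{error} and its \textit{lower tail index} are
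\begin{align*}
\Delta&=\frac1{T|B|}\sum_{t=1}^T\int_B\E\Big(\sum_i|g'_{i,t}(y)-g_{i,t}(y)|+U_t(y)\Big)\dd y,\\
\Gamma&=\frac1{T|B|}\sum_{t=1}^T\int_B\E\big\{(\log^-\lambda'_t(y))^2\big\}\,\dd y .
\end{align*}
\end{definition}

Sources can be deleted by setting $g_i'=0$, added by setting $g_i=0$, moved or reweighted. The field $U$ need not be stationary or spatially independent, and it can carry an initial or a boundary condition. The index $\Gamma$ excludes models that give too little intensity to places where events occur.

\subsection{Posterior Approximation}

Let $\pi'_t$ be the conditional law of $\lambda'_t$ given the points in $B\times\{1,\dots,t\}$, computed under the working model and evaluated at the actual data. If $\Delta$ and $\Gamma$ are finite, it is almost surely well defined. Let $\pi_t$ be the optimal filter, that is, the conditional law of $\lambda_t$ given all points of $N$ in $\RE^d$ up to time $t$. For a bounded set $A$, define
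\[
\BL_A(\pi,\pi')=\sup\big\{\pi(F)-\pi'(F):\ F:L^1(A)\to[-1,1]\text{ is 1-Lipschitz}\big\}.
\]

\begin{theorem}
\label{thm:robust}
Assume $(H_1)$--$(H_2)$, and that the filter is locally determined at $\kappa$, which is always so if $d\leq2$. For every cube $A=(-a,a]^d$, every $\Gamma_0<+\infty$ and every $\varepsilon>0$, there is $\delta>0$ with the following property. For all $R,T\geq1/\delta$ and every working model with $\Delta\leq\delta$ and $\Gamma\leq\Gamma_0$,
\begin{equation}
\label{eq:robust}
\frac1{T|B|}\sum_{t=1}^T\int_{\{x:\,x+A\subset B\}}\E\big\{\BL_{x+A}(\pi'_t,\pi_t)\big\}\,\dd x\leq\varepsilon .
\end{equation}
\end{theorem}

The tolerance $\delta$ does not depend on $R$ or $T$. The total error $T|B|\Delta$ may therefore be arbitrarily large, and the true and working laws of the data may be nearly singular.

\section{Illustration}
\label{sec:illustration}

We apply Theorem~\ref{thm:robust} to the kind of specification used for inference by \citet{Bassetti2023}, in its time-homogeneous form. Let $d=2$, and let the data come from Example~\ref{ex:marg} with the Gaussian kernel $K_\phi(x)=(\pi\phi^2)^{-1}\exp(-\|x\|^2/\phi^2)$, an arbitrary exposure $\kappa$, and parameters $\vartheta=(\alpha,\beta,c,\phi)$ with $\beta c<1$.

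Partition $B$ into squares of side $h$ with centres $\theta_1,\dots,\theta_{N^g}$. The analyst uses an SN-M-ARG with exposure $\kappa$, parameters $\vartheta'=(\alpha',\beta',c',\phi')$, discrete base measure $\alpha'h^2\sum_j\delta_{\theta_j}$ and a possibly random initial measure $W'_0$. The only requirement on the latter is $\E(W'_0(\RE^2))\leq L|B|$ for a constant $L$.

\begin{corollary}
\label{cor:grid}
For every $\vartheta$, $\kappa$, $L$, $A$ and $\varepsilon>0$, there is $\delta>0$ such that eq.~\eqref{eq:robust} holds for this gridded filter whenever
\[
R^{-1}+T^{-1}+h+\|\vartheta'-\vartheta\|\leq\delta .
\]
\end{corollary}

A fixed mesh and a fixed parameter accuracy thus suffice for regions and horizons of any larger size. Moreover, a large space-time region can be cut into tiles of one fixed size, each filtered on its own with no communication between tiles. By stationarity, the average error is at most $\varepsilon$ however many tiles there are, and the number of latent variables per tile stays fixed.

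\section{Discussion}
\label{sec:discussion}

We have shown that the filter of a stationary planar shot noise Cox process satisfying $(H_1)$--$(H_2)$ has no conditional phase transition, and that it tolerates the approximations needed to compute it.

The results have limits. They hold in mean over data generated by the model, and say nothing about adversarial point patterns. Theorem~\ref{thm:robust} controls an average over locations and times. It compares exact posteriors, so Monte Carlo error has to be added. We give no rate at a prescribed exposure: the rate in Theorem~\ref{thm:main} is an average over exposures. For $d\geq3$, we do not know whether the countable exceptional set can be nonempty. Finally, we use Poisson sources and Poisson observations, and do not settle the conjecture of \citet{Rebeschini2015b} for general interacting signals.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

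\section{Proofs}

We write $\KL$ for relative entropy and $I$ for mutual information. The relative entropy between Poisson processes with intensities $u$ and $u'$ is $\int\ell(u,u')$.

We also use the information formula for the Poisson channel. Let $\lambda(y)\geq0$, $y\in S\subset\RE^d$, be a function of a random element $X$, with $\int_S\{\E(\lambda(y))+\Ent(\lambda(y))\}\dd y<+\infty$. Given $X$ and a $\sigma$-field $\CA$, let $M$ be a Poisson process on $S\times\RE_+$ with intensity $\lambda(y)\,\dd y\,\dd s$, and let $M^s$ be the locations of the points whose second coordinate is at most $s$. Then
\begin{equation}
\label{eq:channel}
I(X;M^\kappa\mid\CA)=\int_0^\kappa\!\int_S\Ent\big(\lambda(y)\mid\CA\vee\sigma(M^s)\big)\,\dd y\,\dd s .
\end{equation}
Indeed, view $M$ as a marked point process in the time variable $s$. Its intensity is $\lambda(y)$ when $X$ is known, and the conditional mean of $\lambda(y)$ otherwise. Equation~\eqref{eq:channel} is the expectation of the resulting log-likelihood ratio \citep[][Ch.~VIII]{Bremaud1981}; see also \citet{Guo2008} and \citet{Atar2012}. The second coordinates are uniform given the locations and $X$, so they carry no further information.

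\begin{proof}[Proof of Proposition~\ref{prop:surface}]
Let $B=(0,r]^d$ and $D=B\times\{1,\dots,r\}$. For $(y,t)\in D$, one has
\begin{equation}
\label{eq:inclusion}
B\times\{1,\dots,t\}\subset D_r+(y,t).
\end{equation}
We bound $I(\eta;N|_D)$ from both sides.

Apply the chain rule over $t$, and eq.~\eqref{eq:channel} to each slice. The loss that appears at $(y,t,s)$ is based on the points in $B$ at times $1,\dots,t-1$ with exposure $\kappa$, and at time $t$ with exposure $s$. By eq.~\eqref{eq:inclusion} and stationarity, it is at least $\ue_r(\kappa,s)$. Hence
\begin{equation}
\label{eq:lower}
I(\eta;N|_D)\geq r^{d+1}\int_0^\kappa\ue_r(\kappa,s)\,\dd s .
\end{equation}

For the upper bound, $N|_D$ is a function of $N^{D^c}|_D$ and $(N^D_1,\dots,N^D_r)$. The sources inside and outside $D$, with their points, are independent. So
\[
I(\eta;N|_D)\leq I(\eta^{D^c};N^{D^c}|_D)+I(\eta^D;N_1^D,\dots,N_r^D).
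\]
For $1\leq t\leq r$, define the intensity that crosses the boundary,
\[
X_t(y)=\lambda_t^{D^c}(y)\quad(y\in B),\qquad X_t(y)=\lambda_t^{D}(y)\quad(y\notin B),\qquad m_t(y)=\E(X_t(y)).
\]
Let $\CB_{t,s}$ be generated by the points of $N^D$ in all of $\RE^d$, at times before $t$ with exposure $\kappa$ and at time $t$ with exposure $s$. Apply eq.~\eqref{eq:channel} to both terms, and drop the conditioning wherever $X_t$ is being estimated. The integrability needed is shown in eq.~\eqref{eq:crossing} below. This gives
\begin{equation}
\label{eq:upper}
I(\eta;N|_D)\leq\kappa\sum_{t=1}^r\int_{\RE^d}\Ent(X_t(y))\,\dd y+\sum_{t=1}^r\int_0^\kappa\!\int_B\Ent\big(\lambda_t^D(y)\mid\CB_{t,s}\big)\,\dd y\,\dd s .
\end{equation}

Put $C_0=2e\{\E(\lambda_0(0)^2)\}^{1/2}$, and abbreviate $X=X_t(y)$, $m=m_t(y)$. Since $X\leq\lambda_t(y)$, Jensen's inequality under the measure with density $X/m$ gives
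\begin{equation}
\label{eq:entX}
\Ent(X)\leq m\log\{\E(X^2)/m^2\}\leq2m\log(C_0/m).
\end{equation}
For $y\in B$, put $Y=\lambda_t^D(y)$ and $\hat Y=\E(Y\mid\CB_{t,s})$. Then $X+\hat Y$ is the conditional mean of $\lambda_t(y)=X+Y$ given $\CB_{t,s}$ and all sources outside $B\times\{1,\dots,t\}$ with their points. By eq.~\eqref{eq:inclusion}, this oracle knows at least as much as the one for $D_r+(y,t)$. Therefore
\[
\E\{\Phi(X+Y)\}-\E\{\Phi(X+\hat Y)\}\leq\oe_r(\kappa,s).
\]
Use $\Phi(X+Y)-\Phi(Y)\geq\Phi(X)$ and $\Phi(X+\hat Y)-\Phi(\hat Y)\leq X\{1+\log(X+\hat Y)\}$, and then the joint concavity of $(u,v)\mapsto u\log(1+v/u)$. One obtains
\begin{equation}
\label{eq:entY}
\begin{split}
\Ent(Y\mid\CB_{t,s})-\oe_r(\kappa,s)&\leq\E\{\Phi(X+\hat Y)-\Phi(\hat Y)\}-\E\{\Phi(X+Y)-\Phi(Y)\}\\
&\leq m+\E\{X\log(1+\hat Y/X)\}\\
&\leq m+m\log(1+\bar\lambda/m)\leq m\log(C_0/m).
\end{split}
\end{equation}
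By eq.~\eqref{eq:lower}--\eqref{eq:entY}, the bound \eqref{eq:surface} follows once we show
\begin{equation}
\label{eq:crossing}
\sum_{t=1}^r\int_{\RE^d}m_t(y)\log\{C_0/m_t(y)\}\,\dd y\leq C_1r^d .
\end{equation}

Let $q(y,t)$ be the sup-norm distance from $y$ to $\partial B$ if $y\notin B$, and the minimum of this distance and $t$ if $y\in B$. For every $u\geq0$, one has $m\log(C_0/m)\leq um+C_0e^{-u}$, and we take $u=q^{\epsilon_0}$. A source contributing to $X_t(y)$ lies at $(y,t)-z$ with $|z|\geq q(y,t)$, and exactly one of $(y,t)$ and $(y,t)-z$ belongs to $D$. The symmetric difference of $D$ and $D+z$ has measure at most $2(d+1)r^d|z|$. By Campbell's formula and Fubini's theorem,
\[
\sum_{t=1}^r\int_{\RE^d}q(y,t)^{\epsilon_0}m_t(y)\,\dd y\leq2(d+1)r^d\int|z|^{1+\epsilon_0}\mu(\dd z).
\]
Also $\sum_{t=1}^r\int\exp\{-q(y,t)^{\epsilon_0}\}\dd y=O(r^d)$. This proves eq.~\eqref{eq:crossing}.

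Finally, the integrand in eq.~\eqref{eq:surface} is nonnegative. For $s\in[\kappa-\delta,\kappa]$, it is at least $\ue_r(\kappa)-\oe_r(\kappa,\kappa-\delta)$ by monotonicity. This gives eq.~\eqref{eq:sprinkle}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:planar}]
Let $P$ be the law of the sources and their labelled points at exposure $\kappa$. Put $\delta=M/r$, with $r>M/\kappa$. Let $P_r$ be the law in which the sources in $D_{2r}$ emit at time $0$ with exposure $\kappa-\delta$, everything else being unchanged. The sources have the same law under $P$ and $P_r$. Since $\ell(\kappa-\delta,\kappa)\leq\delta^2/\kappa$ and $d\leq2$,
\begin{equation}
\label{eq:contig}
\KL(P_r\|P)=\ell(\kappa-\delta,\kappa)\,\E\Big(\int\lambda_0^{D_{2r}}(y)\,\dd y\Big)\leq\frac{M^2}{\kappa r^2}\,\bar\lambda(4r)^d\leq\frac{16\bar\lambda M^2}{\kappa}.
\end{equation}
For any event $S$, one has $P_r(S)\log\{1/P(S)\}\leq\KL(P_r\|P)+\log2$. Hence $P(S_r)\to0$ implies $P_r(S_r)\to0$.

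Let $\hat\lambda=\E(\lambda_0(0)\mid\CG)$, computed under $P$. For $0<\varepsilon<1$, let $\psi=\min\{\max(\hat\lambda,\varepsilon),1/\varepsilon\}$, and let $\psi_y$ be its translate to $y\in\ZZ^d$. Define
\[
L_r=\frac1{(2r+1)^d}\sum_{y\in\ZZ^d,\ \|y\|_\infty\leq r}\ell(\lambda_0(y),\psi_y).
\]
Each $\psi_y$ is a function of the oracle information for the box $D_r+(y,0)$. For the $y$ in the sum, this box is contained in $D_{2r}$. Under $P_r$, its sources therefore emit with exposure $\kappa$ before time $0$ and $\kappa-\delta$ at time $0$. The exposures of the other sources are irrelevant, as those sources are revealed. By eq.~\eqref{eq:bregman},
\begin{equation}
\label{eq:competitor}
\oe_r(\kappa,\kappa-\delta)\leq\E_{P_r}(L_r).
\end{equation}

Under $P$, the sources located in different unit cubes, with their points, are independent and identically distributed up to translation. By the ergodic theorem, $L_r\to\E\{\ell(\lambda_0(0),\psi)\}$ in $P$-probability, and so also in $P_r$-probability. Moreover, $\ell(\lambda_0(y),\psi_y)\leq C_\varepsilon\{1+\lambda_0(y)^2\}$, and the law of $\lambda_0$ does not depend on $r$. By $(H_2)$, the second moments $\E_{P_r}(L_r^2)$ are bounded. Therefore
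\[
\lim_{r\to+\infty}\E_{P_r}(L_r)=\E\{\ell(\lambda_0(0),\psi)\}=\oe(\kappa)+\E\{\ell(\hat\lambda,\psi)\}.
\]
The last term tends to zero with $\varepsilon$, by dominated convergence, since $\hat\lambda$ is square integrable. The claim follows from eq.~\eqref{eq:competitor}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:laws}]
By eq.~\eqref{eq:bregman}, the hypothesis gives $\E(\lambda_0(0)\mid\CG)=\E(\lambda_0(0)\mid\CF)$. By translation invariance, $\E(\lambda_0(y)\mid\CG)=\hat\lambda(y)$ for every $y$, where $\hat\lambda(y)$ is a jointly measurable version of $\E(\lambda_0(y)\mid\CF)$. For bounded measurable $u$ with bounded support, put $\Lambda(u)=\int u(y)\lambda_0(y)\,\dd y$.

Let $F$ be a square-integrable function of $\eta$ with $\E(F\mid\CG)=a(N)$, where $a$ is a measurable function of the points observed up to time $0$. We show that $\E(F\Lambda(u)\mid\CG)$ is also $\CF$-measurable.

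Write $\omega$ for the configuration of sources and labelled points, and $\omega-p$ for the configuration with the point $p$ deleted. Let $y_p$ be the location of $p$. For a bounded $\CG$-measurable $G$, set
\[
G^*(\omega)=\sum_{p\in N_0}u(y_p)\,G(\omega-p).
\]
For each $r$, every point of $N_0$ is visible in the data generating $\CG_r$, either attached to an outer source or in the inner superposition. Deleting it is an operation on those data. Thus $G^*$ is $\CG_r$-measurable for every $r$, and hence $\CG$-measurable. It is square integrable by $(H_2)$. Consequently, $\E[G^*\{F-a(N)\}]=0$.

Given $\eta$, the labelled points form a Poisson process. The Mecke equation \citep[][Theorem 4.1]{Last2018} turns the last identity into
\[
\E\{GF\Lambda(u)\}=\int u(y)\,\E\big\{G\,a(N+\delta_{(y,0)})\,\lambda_0(y)\big\}\,\dd y .
\]
The integrals converge absolutely, by the same equation and the square integrability of $a(N)$ and $\int|u|\,\dd N_0$. As $G\,a(N+\delta_{(y,0)})$ is $\CG$-measurable, $\lambda_0(y)$ can be replaced by $\hat\lambda(y)$. Hence
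\[
\E(F\Lambda(u)\mid\CG)=\int u(y)\,a(N+\delta_{(y,0)})\,\hat\lambda(y)\,\dd y,
\]
which is $\CF$-measurable.

Starting from $F=1$, induction gives $\E(F\mid\CG)=\E(F\mid\CF)$ for every polynomial $F$ in finitely many variables $\Lambda(u_1),\dots,\Lambda(u_k)$. By $(H_2)$ and Jensen's inequality, this vector has a finite moment generating function near the origin. Polynomials are therefore dense in the $L^2$ space of its law. Countably many variables $\Lambda(u)$ generate $\sigma(\lambda_0)$, so the identity extends to every integrable function of $\lambda_0$. Forward and backward martingale convergence give eq.~\eqref{eq:local}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Take $\delta=M/r$ in eq.~\eqref{eq:sprinkle} and let $r\to+\infty$. Proposition~\ref{prop:planar} gives $\ue(\kappa)\leq\oe(\kappa)+C\kappa/M$. Since $M$ is arbitrary, $\ue(\kappa)=\oe(\kappa)$, and Proposition~\ref{prop:laws} applies.

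(ii) Since $\oe_r(\kappa,\kappa-\delta)\leq\oe_r(\kappa-\delta)$, eq.~\eqref{eq:sprinkle} gives
\begin{equation}
\label{eq:generic}
\ue_r(\kappa)\leq\oe_r(\kappa-\delta)+\frac{C\kappa}{r\delta}.
\end{equation}
Letting $r\to+\infty$ yields $\oe(\kappa)\leq\ue(\kappa)\leq\oe(\kappa-\delta)$ for every $\delta\in(0,\kappa)$. Thus $\ue(\kappa)=\oe(\kappa)$ wherever the monotone function $\oe$ is continuous. This excludes at most countably many points.

(iii) All losses lie between $0$ and $e_0=\Ent(\lambda_0(0))$. Subtract $\oe_r(\kappa)$ from eq.~\eqref{eq:generic} and integrate over $[\delta,\bar\kappa]$. The terms in $\oe_r$ telescope to at most $\delta e_0$, and the interval $[0,\delta]$ contributes at most another $\delta e_0$. The total is at most $2\delta e_0+C\bar\kappa^2/(r\delta)$. Choose $\delta=\bar\kappa r^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:marg}]
For $\varphi\in L^1\cap L^2$, the variance of $\int\varphi\,\dd W_0$ is $\alpha c^2(1-\rho)^{-2}\|\varphi\|_2^2$. Also $\Lambda(u)=\int(\check K*u)\,\dd W_0$, where $\check K(x)=K(-x)$. By Plancherel's theorem and the assumption on $K$, the functions $\check K*u$ are dense in $L^2(\RE^d)$. So each centred variable $\int\varphi\,\dd W_0$ is a mean-square limit of centred variables $\Lambda(u)$. Hence $W_0$ is almost surely a measurable function of $\lambda_0$, and eq.~\eqref{eq:local} applies to $F(W_0)$.

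Shift time $t$ to $0$. For $t\geq r$ and $B\supset(-r,r]^d$, both conditioning $\sigma$-fields in the statement lie between $\CF_r$ and $\CG_r$, because $W_{-t}$ depends only on sources born by time $-r$. By Jensen's inequality, each of the two conditional expectations is within $\E|\E(F\mid\CG_r)-\E(F\mid\CF_r)|$ of $\E(F\mid\CF_r)$ in $L^1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
We write $\BL$ for the distance on the relevant translate of $A$. It is jointly convex and bounded by $2$. The idea is to draw sources from the working posterior, and to show that in most blocks they look like a draw from the true prior, where Definition~\ref{def:local} applies.

\textit{Step 1: a local approximation.} Conditional laws on the separable space $L^1(A)$ converge weakly, almost surely, along increasing or decreasing $\sigma$-fields. By local determination, both $\SL(\lambda_0\mid\CF_r)$ and $\SL(\lambda_0\mid\CG_r)$ converge to $\pi_0$. Fix $\varepsilon>0$. Choose $r_0\geq a$, $V=D_{r_0}$ and a probability kernel $\chi$, depending on a point pattern only through its restriction to $V$, with
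\begin{equation}
\label{eq:chi}
\chi(N)=\SL(\lambda_0|_A\mid N|_V),\qquad\E\{\BL(\pi_0,\chi(N))\}\leq\varepsilon .
\end{equation}
Then choose integers $r\geq r_0$ and $k$ such that, with $J=D_r$,
\begin{equation}
\label{eq:choice}
\begin{gathered}
\E\{\BL(\SL(\lambda_0\mid\CG_r),\chi(N))\}\leq2\varepsilon,\qquad\E\Big(\int_A\lambda_0^{J^c}\Big)\leq\varepsilon,\\
\E(N(V))-\E(N^J(V)\wedge k)\leq\varepsilon .
\end{gathered}
\end{equation}
The last condition implies $\pr\{N^{J^c}(V)>0\}\leq\varepsilon$. Since $\SL(\lambda_0^J\mid\CG_r)=\SL(\lambda_0^J\mid(N_t^J)_{t\leq0})$, we obtain
\begin{equation}
\label{eq:block}
\E\{\BL(\SL(\lambda_0^J\mid Y),\chi(Y))\}\leq5\varepsilon
\end{equation}
for $Y=(N_t^J)_{t\leq0}$. By convexity, eq.~\eqref{eq:block} also holds when $Y$ is the restriction of these points to any set containing $V$.

From now on $r$ and $k$ are fixed. The notation $o(1)$ refers to $\Delta\to0$, uniformly over $R$, $T$ and working models with $\Gamma\leq\Gamma_0$. Call $(x,t)$ \textit{admissible} if the block $J_{x,t}=J+(x,t)$ lies in $B\times\{1,\dots,T\}$. The other pairs form a fraction at most $2dr/R+r/T$. Write $\langle\cdot\rangle$ for the sum in $t$ and integral in $x$ over admissible pairs, divided by $T|B|$. Let $V_{x,t}$ and $\chi_{x,t}$ be the corresponding translates.

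\textit{Step 2: the relative entropy of the data.} Let $Q$ be the law of the working sources, of $U$, and of their labelled points in $B\times\{1,\dots,T\}$. Here $U$ is treated as one more source, which belongs to no block. Denote the superposition by $N'$. Let $E_t$ be the relative entropy of the law of $N_{1:t}|_B$ with respect to that of $N'_{1:t}$, with $E_0=0$. By convexity,
\[
E_T\leq\kappa\sum_{t=1}^T\int_B\E\{\ell(\lambda_t(y),\lambda_t'(y))\}\,\dd y .
\]
One has $\ell(u,v)\leq|u-v|+(u-v)^+(u+\log^-v)$ and $\{(u-v)^+\}^2\leq|u-v|^{1/2}u^{3/2}$. Two applications of the Cauchy--Schwarz inequality give
\begin{equation}
\label{eq:ET}
\frac{E_T}{T|B|}\leq C_2\big\{\Delta+\Delta^{1/4}(1+\Gamma_0^{1/2})\big\}=o(1).
\end{equation}
Let $Z_t$ be the density of the law of $N_{1:t}|_B$ with respect to that of $N'_{1:t}$, and put $\dd Q_t=Z_t(N'_{1:t})\,\dd Q$. Under $Q_t$, the pattern $N'_{1:t}$ has the law of the true data, and the conditional law of everything else given $N'_{1:t}$ is the working posterior. Moreover,
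\begin{equation}
\label{eq:increment}
\KL(Q_t\|Q_s)=E_t-E_s\qquad(0\leq s\leq t).
\end{equation}

\textit{Step 3: most blocks look like the prior.} Let $v_{x,t}$ be the total variation distance between the laws, under $Q_t$ and $Q$, of the sources in $J_{x,t}$ with their points. These sources are born after time $t-r$, so they are independent of $N'_{1:t-r}$ under $Q$. Under $Q_{t-r}$, disjoint blocks $J_{x,t}$ are therefore independent and have their $Q$-laws. Let $x$ run over the admissible points of a grid $x_0+2r\ZZ^d$. Superadditivity of relative entropy, Pinsker's inequality and eq.~\eqref{eq:increment} give
\[
2\sum_xv_{x,t}^2\leq E_t-E_{t-r}.
\]
Integrating over $x_0\in(0,2r]^d$ and summing over $t$ yields $2\langle v^2\rangle\leq(2r)^dr\,E_T/(T|B|)$. Hence $\langle v\rangle=o(1)$.

Let $Y$ and $Y'$ be the superposed points in $B\times\{1,\dots,t\}$ of the true and the working sources in $J_{x,t}$, and let $\xi,\xi'\in L^1(x+A)$ be their intensities at time $t$. Put
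\[
\delta_{x,t}=\E\Big(\sum_{i:\,(\theta_i,b_i)\in J_{x,t}}\ \sum_{s=1}^T\int_B|g'_{i,s}(y)-g_{i,s}(y)|\,\dd y\Big),
\]
so that $\langle\delta\rangle\leq(2r)^dr\Delta=o(1)$. The two systems can be coupled with $\E\|\xi-\xi'\|_1\leq\delta_{x,t}$ and $\pr\{Y\neq Y'\}\leq\kappa\delta_{x,t}$. Let $\gamma(Y')=\SL_Q(\xi'\mid Y')$. Then
\[
\E_Q\{\BL(\gamma(Y'),\chi_{x,t}(Y'))\}=\sup_F\E_Q\Big\{F(\xi',Y')-\int F(\zeta,Y')\,\chi_{x,t}(Y')(\dd\zeta)\Big\},
\]
where the supremum is over measurable $F$ that are bounded by one and 1-Lipschitz in the first argument. Replacing $(\xi',Y')$ by $(\xi,Y)$ changes each expectation by at most $(1+4\kappa)\delta_{x,t}$. Together with eq.~\eqref{eq:block}, this gives
\begin{equation}
\label{eq:term1}
\big\langle\E_{Q_t}\{\BL(\gamma(Y'),\chi_{x,t}(Y'))\}\big\rangle\leq5\varepsilon+(1+4\kappa)\langle\delta\rangle+2\langle v\rangle=5\varepsilon+o(1).
\end{equation}

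\textit{Step 4: the other sources contribute little.} Let $n_{x,t}=N'(V_{x,t})-Y'(V_{x,t})$ be the number of points in $V_{x,t}$ that come from outside the block. Under $Q_t$, the total $N'(V_{x,t})$ has the true mean $\E(N(V))$. By eq.~\eqref{eq:choice},
\begin{equation}
\label{eq:term2}
\E_{Q_t}(n_{x,t})\leq\E(N(V))-\E_{Q_t}\{Y'(V_{x,t})\wedge k\}\leq\varepsilon+k(v_{x,t}+\kappa\delta_{x,t}).
\end{equation}
Let $\Lambda_{x,t}=\int_{x+A}(\lambda'_t-\xi')$ be the intensity mass from outside the block, and $n^0_{x,t}\leq n_{x,t}$ the number of points it produces in $x+A$ at time $t$. For $x$ in the grid of Step~3, the sets $x+A$ are disjoint. The density $Z_{t-1}$ does not involve the points at time $t$. Under $Q_{t-1}$, given the sources and $U$, the counts $n^0_{x,t}$ are thus independent Poisson variables with means $\kappa\Lambda_{x,t}$. It follows that
\[
\E_{Q_{t-1}}\Big(\exp\sum_x\big\{(1-e^{-1})\kappa\Lambda_{x,t}-n^0_{x,t}\big\}\Big)=1 .
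\]
The entropy inequality $\E_{Q_t}(X)\leq\KL(Q_t\|Q_{t-1})+\log\E_{Q_{t-1}}(e^X)$ gives
\[
\frac\kappa2\sum_x\E_{Q_t}(\Lambda_{x,t})\leq\sum_x\E_{Q_t}(n_{x,t})+E_t-E_{t-1}.
\]
Integrate over $x_0$, sum over $t$, and use eq.~\eqref{eq:ET} and \eqref{eq:term2} to obtain
\begin{equation}
\label{eq:term3}
\langle\E_{Q_t}(n_{x,t})\rangle\leq\varepsilon+o(1),\qquad\langle\E_{Q_t}(\Lambda_{x,t})\rangle\leq2\varepsilon/\kappa+o(1).
\end{equation}

\textit{Step 5: conclusion.} Under $Q$, given $Y'$ and everything outside the block, $\xi'$ has law $\gamma(Y')$. The pattern $N'_{1:t}$, and hence $Z_t$, is a function of these conditioning variables. So
\[
\SL_{Q_t}(\xi'\mid N'_{1:t})=\E_{Q_t}\{\gamma(Y')\mid N'_{1:t}\},\qquad\pi'_t=\SL_{Q_t}(\lambda'_t\mid N'_{1:t}).
\]
Also $\chi_{x,t}(Y')=\chi_{x,t}(N')$ when $n_{x,t}=0$. By convexity and the triangle inequality,
\[
\E\{\BL(\pi'_t,\chi_{x,t}(N))\}\leq\E_{Q_t}(\Lambda_{x,t})+\E_{Q_t}\{\BL(\gamma(Y'),\chi_{x,t}(Y'))\}+2\E_{Q_t}(n_{x,t}).
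\]
Combining eq.~\eqref{eq:chi}, \eqref{eq:term1} and \eqref{eq:term3}, the left-hand side of eq.~\eqref{eq:robust} is at most
\[
(8+2/\kappa)\varepsilon+2(2dr/R+r/T)+o(1).
\]
Since $\varepsilon$ was arbitrary, and $r$ does not depend on $R$, $T$ or the working model, the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:grid}]
Let $\vartheta'$ lie in a small compact neighbourhood of $\vartheta$, so that $\rho'=\beta'c'$ is bounded away from one, and let $h\leq1\leq R$. We construct the matching of Definition~\ref{def:working}.

Generate sources at every birth time with intensity $w_0^{-1}e^{-w_0/c}\,\dd w_0\,\dd\theta\,\dd u$, for $0<u\leq\max(\alpha,\alpha')$. From each $w_0$, run the mass chain of Example~\ref{ex:marg} twice: $(w_j)$ with parameters $(\beta,c)$, and $(\tilde w_j)$ with parameters $(\rho'/c,c)$. At each step, use the same unit-rate Poisson process and the same exponential summands for both. One chain then dominates the other, so $\E(|w_j-\tilde w_j|\mid w_0)=w_0|\rho^j-\rho'^j|$. The rescaled chain $w'_j=(c'/c)\tilde w_j$ has parameters $(\beta',c')$ and initial intensity $w^{-1}e^{-w/c'}\dd w$. With $[\theta]$ the centre of the grid square containing $\theta$, set, for $t\geq b$,
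\begin{align*}
g_t&=\mathbf{1}\{u\leq\alpha\}\,w_{t-b}\,K_\phi(\cdot-\theta),\\
g'_t&=\mathbf{1}\{u\leq\alpha',\ \theta\in B,\ b\geq1\}\,w'_{t-b}\,K_{\phi'}(\cdot-[\theta]).
\end{align*}
Let $U_t$ be $K_{\phi'}$ convolved with the descendants at time $t$ of an independent copy of $W'_0$. The transition of the masses is additive in the starting mass, so sources sharing a grid point can be merged. Hence $\lambda'$ is exactly the intensity of the gridded SN-M-ARG.

The sources in $B\times\{1,\dots,T\}$ contribute $O(h+\|\vartheta'-\vartheta\|)$ to $\Delta$, because the Gaussian density is Lipschitz in $L^1$ with respect to its centre and, locally, its scale. The other true sources contribute at most $\int(2|z|/R+|z|/T)\,\mu(\dd z)$. The field $U$ contributes at most $LT^{-1}\sum_{t\geq1}\rho'^t$. Therefore
\[
\Delta=O\big(R^{-1}+T^{-1}+h+\|\vartheta'-\vartheta\|\big).
\]
For $y\in B$, consider the working sources born at time $t$ with $\theta\in B$ and $\|\theta-y\|_\infty\leq1$. Their total mass is a gamma variable with shape at least $\alpha'$ and scale $c'$, and their kernels at $y$ are bounded below by a positive constant. Thus $\Gamma$ is bounded uniformly. Theorems~\ref{thm:main}(i) and \ref{thm:robust} complete the proof.
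\end{proof}

\end{document}
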